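# Heavy-Tailed Reinforcement Learning Without Stationary Rewards

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We study reinforcement learning in an unknown communicating Markov decision process (MDP) whose reward noise has only a finite $p$-th moment, $p\in(1,2]$. The known regret bounds of order $T^{1/p}$ require every mean reward to stay fixed. We let each mean follow an arbitrary sequence within a band of width $\alpha$, and show that the minimax regret over aperiodic MDPs is $T^{1/p}+(\alpha T)^{2/3}$ up to logarithms. For $p\le3/2$, stationarity can therefore be dropped altogether. For larger $p$, the rate $T^{1/p}$ survives up to $\alpha\approx T^{3/(2p)-1}$ and no further. Our first algorithm is given $\alpha$, and at $\alpha=0$ it sharpens the bound of $p$-Heavy-UCRL2. Our second algorithm attains the minimax rate without knowing $\alpha$, the moment bound, or any parameter of the transition kernel.

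**INDEX TERMS** Reinforcement learning, heavy-tailed noise, adversarial rewards, minimax regret.

## I. INTRODUCTION

Rewards in reinforcement learning (RL) are often dominated by rare large events, as in trading or network control. The standard model for such rewards assumes only a bound $\nu$ on the $p$-th moment of the noise. For communicating MDPs with $S$ states, $A$ actions, diameter $D$ and mean rewards in $[0,1]$, Theorem 1 of Park and Lee [23] states the regret bound

$$\tilde O\big(DS\sqrt{AT}+(SAT)^{1/p}\big)\tag{1}$$

for an algorithm that is not told $\nu$. Zhuang and Sui [19] had obtained this rate with $\nu$ known.

Both results assume that each state-action pair produces identically distributed rewards. This is a strong assumption in the applications that motivate heavy tails, and the algorithms depend on it. If the means may move by $\alpha$, these algorithms can suffer regret $\alpha T/2$.

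In this paper, we determine how far the assumption can be relaxed. We give two algorithms, Heavy-Sync and Ada-Heavy-Sync, whose regret is of order $T^{1/p}+(\alpha T)^{2/3}$, and we prove a matching lower bound. The transitions are unknown, there are no resets, and the means may change at every step. The noise and the movement of the means contribute additively, which produces a phase transition at $p=3/2$. Below this value, arbitrary mean rewards cost only a lower-order term. Our heavy-tailed term also has the optimal factor $(SA)^{1-1/p}$ in place of the factor $(SA)^{1/p}$ in (1).

## II. RELATED WORK

Bubeck et al. [6] established the rate $T^{1/p}$ for heavy-tailed bandits, and [16] introduced an estimator that uses $p$ but not $\nu$. The price of unknown tail parameters in bandits was recently characterized in [26]. In communicating MDPs, [19] and [23] combine robust estimators with UCRL2 [5]. For bounded stationary rewards, the first term of (1) has been reduced to its minimax order [22], [25]. None of these guarantees covers changing means.

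Arbitrary bounded rewards were first studied under mixing assumptions on all policies [3], [4], [10]. Without mixing, [7] treats deterministic transitions and [17] treats full information. The closest result is that of Dai et al. [20], who assume known transitions and a state in which the agent can wait. Under bandit feedback they obtain regret $\tilde O(T^{5/6})$ with a planning oracle and $\tilde O(T^{2/3})$ with an exponential-time algorithm. The exponent $2/3$ is optimal [9]. These bounds do not improve when the rewards are nearly stationary.

In episodic MDPs, adversarial rewards have been combined with unknown transitions [13], [14], [27] and with heavy tails [24]. There the environment resets the state for free. We know of no earlier bound for heavy-tailed rewards with arbitrary means along a single trajectory.

## III. PROBLEM FORMULATION

The MDP has $S\ge2$ states, $A$ actions and an unknown kernel $P$. We write $i=(s,a)$ for a pair, $N=SA$, and $i_t=(s_t,a_t)$. The mean rewards $r_1,\dots,r_T\in[0,1]^N$ form an arbitrary sequence fixed in advance. Its *oscillation* is

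$$\alpha_*=\max_{i,t,t'}|r_t(i)-r_{t'}(i)|.$$

Let $\mathcal F_t$ be the history up to the choice of $a_t$, including the agent's random draws. Given $\mathcal F_t$, the next state has law $P(\cdot|i_t)$, and the observed reward $R_t$ satisfies

$$\mathbb E[R_t\mid\mathcal F_t]=r_t(i_t),\qquad \mathbb E\big[|R_t-r_t(i_t)|^p\mid\mathcal F_t\big]\le\nu .\tag{2}$$

For a distribution $\mu$ on pairs, let $\mu(s)=\sum_a\mu(s,a)$. We call $\mu$ *stationary for $P$* if $\mu(s')=\sum_i\mu(i)P(s'|i)$ for every $s'$. Let $\Omega$ be the set of such distributions. The regret is

$$\mathcal R_T=\max_{\mu\in\Omega}\sum_{t=1}^T\langle\mu,r_t\rangle-\sum_{t=1}^Tr_t(i_t).\tag{3}$$

The benchmark is the best steady-state reward in hindsight. When $\alpha_*=0$, it is $T$ times the optimal gain, as in [5], [19] and the proof of (1). Replacing $r_t(i_t)$ by $R_t$ does not change the expected regret.

*Definition 1 (Diameter [5]):* $D$ is the maximum, over ordered pairs of states, of the least expected time needed to travel from the first to the second. We assume $D<\infty$.

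*Definition 2 (Synchronization Time):* Given a starting state and a distribution $\sigma$ on states, consider policies with a randomized stopping time $\tau\ge0$ such that the state after $\tau$ steps has law $\sigma$ and is independent of $\tau$. The synchronization time $\Lambda$ is the supremum, over starting states and $\sigma$, of the infimum of $\mathbb E\tau$.

Point masses give $D\le\Lambda$. Conversely, suppose that every state can be reached from every state at time exactly $m$ with probability at least $\theta$. Then $\Lambda\le m/\theta$, by a rejection argument as in [17]. Draw a target from $\sigma$, try to reach it in $m$ steps, and accept a success with the probability that makes the overall acceptance rate exactly $\theta$. Otherwise, repeat with a fresh target.

Hence $\Lambda<\infty$ whenever the MDP is *aperiodic*, meaning that the cycle lengths of its transition graph, taken over all actions, have greatest common divisor one. Individual policies may still be periodic or have several recurrent classes.

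Aperiodicity is necessary. If the period is $d\ge2$, pay $\alpha$ at time $t$ outside the cyclic class that the agent must occupy, and pay zero inside it. Every algorithm then has regret $(1-1/d)\alpha T$.

Throughout, $\iota=\log(20S^2AT/\delta)$, and $\lesssim$ hides absolute constants.

## IV. METHOD

Heavy-Sync divides time into blocks $I_1,I_2,\dots$ of length $L$. In each block it selects a plausible stationary distribution, steers into it, and follows it until the block ends. Its other parameters are a band width $\alpha\in[0,1]$, a threshold $M$ and a switch $\chi$:

- In the *plain* version, $\chi=0$, $\bar\alpha=\alpha$ and $M'=M$.
- In the *guarded* version, $\chi=1$, $\bar\alpha=1$ and $M'=M/(S^2A)$. Its estimates remain optimistic even if $\alpha<\alpha_*$.

We require $M'\ge4L$ and set $B=140M\iota$.

*Definition 3 (Confidence Sets):* Let $Y_t$ be $R_t$ clipped to $[-M,M+1]$. Let $n_k(i)$ count the visits to $i$ before block $k$. Let $m_k(i)$ be the average of $Y_t$ over those visits, projected onto $[0,1]$, or zero if there are none. Set

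$$w_k(i)=\min\{1,3M\iota/n_k(i)\},\qquad z_k(i)=\min\{1,2S\iota/n_k(i)\}.$$

Let $\hat P_n(\cdot|i)$ be the empirical law of the first $n$ transitions from $i$. The set $\mathcal P_k(i)$ consists of the distributions $\tilde p$ with

$$\Big|\sqrt{\tilde p(s')}-\sqrt{\hat P_n(s'|i)}\Big|\le\sqrt{\iota/n}\quad\text{for all }s'\text{ and }1\le n\le n_k(i).$$

Let $\Omega_k$ be the set of distributions that are stationary for some kernel with rows in these sets. Finally, let $\mathcal C_k=\{f\in[0,1]^N:\|f-m_k\|_\infty\le\alpha\}$.

The constraints defining $\Omega_k$ are linear in the variables $\mu(i)\tilde P(s'|i)$. Thus the $\Omega_k$ form a decreasing sequence of polytopes.

*Definition 4 (Entry Plan):* Let $\mu_k>0$ be stationary for a kernel $\tilde P_k$ with rows in $\mathcal P_k$. A plan is a randomized, time-dependent Markov rule for block $k$ with two stages. In the first stage, it chooses actions freely and assigns to each a nominal transition law in $\mathcal P_k(s,a)$. At any step it may instead *enter*. From that step on, it draws actions from $\mu_k(s,a)/\mu_k(s)$, with nominal kernel $\tilde P_k$.

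Let $I_k^+\subseteq I_k$ be the steps of the second stage. Let $\tilde{\mathbb E}_k$ denote expectation under the nominal laws, and let $\tilde q_t(i)$ be the nominal probability that $t\in I_k^+$ and $i_t=i$. The plan is *admissible* if $\sum_{t\in I_k}\tilde q_t\le L\mu_k$. Its *deficit* and *uncertainty* are

$$d_k(i)=\sum_{t\in I_k}\Big(1-\frac{\tilde q_t(i)}{\mu_k(i)}\Big)+\bar\alpha\sum_{t\in I_k}\Big|1-\frac{\tilde q_t(i)}{\mu_k(i)}\Big|,\qquad
\kappa_k=16\,\tilde{\mathbb E}_k\Big[1-\prod_{t\in I_k}(1-z_k(i_t))\Big].$$

Minimizing $\langle\mu_k,d_k\rangle$ over admissible plans is a linear program. Its variables are the nominal probabilities of first-stage transitions $(t,s,a,s')$ and of entries $(t,s)$. Dynamic programming computes $\kappa_k$.

*Definition 5 (Block Estimator):* A pair $i=(s,a)$ is *active* in block $k$ if $\mu_k(s)\ge\kappa_k$ and $\mu_k(i)\ge1/T$. Its *level* is then $\lfloor\log_2(1/\mu_k(i))\rfloor$. Let $o_k(i)=1$ if $i$ is active at this level for the first time, and $o_k(i)=0$ otherwise. For an active pair, define

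$$X_k(i)=\operatorname{clip}_{[-M,M]}\Big(\sum_{t\in I_k^+:\,i_t=i}(Y_t-m_k(i))\Big),\qquad
W_k(i)=\frac{X_k(i)^2}{M}+\chi\frac{\min\{X_k(i)^2,L^2\}}{M'},$$

$$e_k(i)=d_k(i)+3L\Big(\alpha\sqrt{\kappa_k/\mu_k(s)}+w_k(i)\Big)+\frac{5\chi M'\kappa_k+24M\iota\,o_k(i)}{\mu_k(i)}.$$

For an inactive pair, set $X_k(i)=W_k(i)=0$ and $e_k(i)=L(\bar\alpha+w_k(i))$. In both cases,

$$g_k(i)=\frac{X_k(i)+W_k(i)}{\mu_k(i)}+e_k(i).$$

---

**Algorithm 1** Heavy-Sync

**Input:** $T,\delta,\alpha,L,M,\chi$. Set $U_0=0$. For $k=1,2,\dots$, until time runs out:

1. Let $x_k$ maximize $\langle x,U_{k-1}+Lm_k\rangle+B\sum_i\log x(i)$ over $\Omega_k$.
2. Let $(y_k,f_k)$ be a saddle point of $\max_{y\in\Omega_k}\min_{f\in\mathcal C_k}\langle y-x_k,f\rangle$. Set $\mu_k=(x_k+y_k)/2$ and $\rho_k=\langle y_k,f_k\rangle$.
3. Find $h_k\in\mathbb R^S$ with $f_k(s,a)+\langle\tilde p,h_k\rangle\le\rho_k+h_k(s)$ for all $(s,a)$ and all $\tilde p\in\mathcal P_k(s,a)$.
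4. Choose $\tilde P_k$ as in Definition 4, and an admissible plan minimizing $\langle\mu_k,d_k\rangle$. Set $J_k=\langle\mu_k,d_k\rangle+\max h_k-\min h_k$.
5. Execute the plan and set $U_k=U_{k-1}+Lm_k+g_k$.

If a program has no solution, act arbitrarily from then on.

---

**Algorithm 2** Ada-Heavy-Sync

**Input:** $T,\delta,p$. Set $\lambda=1$ and $M=(T/N)^{1/p}$. Repeat the following *phase* until time runs out:

1. Set $L=\lceil\lambda T/(NM)\rceil$. While $M<4S^2AL$, double $M$ and recompute $L$.
2. Start a fresh guarded copy of Algorithm 1 with horizon $T$, confidence $\delta/(12T)$ and $\alpha=\min\{1,M/\sqrt{SLT}\}$.
3. Before executing block $k$, check whether $J_k>\lambda$. If so, double $\lambda$ and end the phase.
4. After block $k$, check whether $\max_{x\in\Omega_k}\langle x,U_k\rangle-\sum_tY_t>C_0\iota^2NM$, where the sum covers the current phase. If so, double $M$ and end the phase.

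Here $C_0$ is a sufficiently large absolute constant.

---

### A. COMPARISON WITH HEAVY-UCRL2 [19] AND $p$-HEAVY-UCRL2 [23]

Both algorithms are deterministic. Take deterministic transitions with at least two self-loops, and noiseless rewards. The trajectory can then be predicted, so one can pay zero at the visited pair and $\alpha$ elsewhere. This gives regret at least $\alpha T/2$.

Heavy-Sync randomizes, and uses the empirical means $m_k$ only as predictions that $g_k$ corrects. Like $p$-Heavy-UCRL2, it uses $p$ to set a threshold and never uses $\nu$.

### B. COMPARISON WITH ADVERSARIAL MDP ALGORITHMS [14], [15], [20]

Step 1 is an optimistic log-barrier method [8], [12] over confidence polytopes as in [13], [14]. The bonus for a new level adapts the high-probability devices of [15], [21]. Three further ingredients give the additive bound.

First, the decision variable has only $SA$ coordinates, although the means can change within a block. The entry plan permits this by making the marginals nearly constant in time. As a result, the noise term is not multiplied by a power of $L$.

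Second, the selected policy need not mix, so a transition error can affect a whole block. A direct bound on this effect has order $\sqrt{LT}$ even when $\alpha=0$. Step 2 uses the robust baseline objective of [11] to earn a margin that absorbs the excess, leaving a term of order $\alpha\sqrt{LT}$.

Third, the guarded version bounds the bias caused by transition errors through an observed second moment. This makes the test in Algorithm 2 valid without knowledge of $\alpha_*$.

## V. REGRET ANALYSIS

We first assume that a bound on the oscillation is available. We then remove this requirement, and finally give the lower bound.

*Theorem 1 (Total Regret of Heavy-Sync):* Suppose $\alpha_*\le\alpha$. Fix $c>0$ and $\lambda\ge1$, and run the plain version of Algorithm 1 with

$$L=\Big\lceil\min\Big\{\Big(\frac{T}{S^2A}\Big)^{1/2},\Big(\frac{\lambda^2T}{\alpha^2S^3A}\Big)^{1/3}\Big\}\Big\rceil,\qquad M=c\Big(\frac TN\Big)^{1/p}+4L+\alpha\sqrt{\frac{LT}N}.$$

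With probability at least $1-\delta$,

$$\mathcal R_T\lesssim\iota^2\Big[\Gamma S\sqrt{AT}+\Big(1+\frac\Gamma\lambda\Big)(\lambda S^3A)^{1/3}(\alpha T)^{2/3}+(c+\nu c^{1-p})(SA)^{1-\frac1p}T^{\frac1p}\Big]\tag{4}$$

with $\Gamma=\Lambda$. In every communicating MDP, (4) also holds with $\Gamma=D$ after adding $\alpha T$ to its right side.

Appendix A gives the proof. At $\alpha=0$ and $c=1$, the bound is

$$\tilde O\big(DS\sqrt{AT}+(1+\nu)(SA)^{1-1/p}T^{1/p}\big)$$

for every communicating MDP. This improves the second term of (1) by the factor $(SA)^{2/p-1}$. The bound printed in [23] does not display $\nu$, but Theorem 3 shows that some dependence on $\nu$ is unavoidable. At the other extreme, $\alpha=1$ covers every sequence of means.

*Theorem 2 (Regret Without Knowledge of the Oscillation):* Let $\eta_T=\Lambda^{2-p}S^2A\,(SA/T)^{(2-p)^2/p}$. In every aperiodic communicating MDP, with probability at least $1-\delta$, Algorithm 2 satisfies

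$$\mathcal R_T\lesssim\iota^3\Big[S\sqrt{\Lambda(D+SA)AT}+(\Lambda S^3A^2)^{1/3}(\alpha_*T)^{2/3}+(1+\nu+\nu\eta_T)(SA)^{1-\frac1p}T^{\frac1p}\Big].\tag{5}$$

Appendix B gives the proof. The algorithm knows none of $\alpha_*,\nu,D,\Lambda$. Adaptation costs polynomial factors in $S$ and $A$ but changes no exponent of $T$. For $p<2$ we have $\eta_T\to0$, so the heavy-tailed term also keeps its dependence on $SA$ for large $T$.

*Theorem 3 (Lower Bound):* Let $S\ge2$, $A\ge3$, $T\ge SA$, and let $\lambda\ge1$ be an integer. There is a kernel with $\Lambda\le4\lambda\lceil\log_2S\rceil$ such that the following hold for every algorithm, even one that knows the kernel.

1. Some stationary rewards satisfying (2) give $\mathbb E\mathcal R_T\gtrsim\min\{T,\nu^{1/p}(SA)^{1-1/p}T^{1/p}\}$.
2. For each $\alpha\in(0,1]$, some noiseless rewards with $\alpha_*\le\alpha$ give
$$\mathbb E\mathcal R_T\gtrsim(\log T)^{-3/2}\min\{\alpha T,(\lambda S)^{1/3}(\alpha T)^{2/3}\}.$$

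The proof, in Appendix C, adapts the constructions of [6] and [9]. It shows that the middle term of (5) has the right powers of $\Lambda$, $\alpha_*$ and $T$. Combining Theorem 3 with Theorem 2 at $\delta=1/T$ gives the following.

*Corollary 1 (Minimax Rate and Phase Transition):* Fix $S\ge2$, $A\ge3$, $p$, $\nu>0$ and $\Lambda_0\ge4\lceil\log_2S\rceil$. Over instances with $\Lambda\le\Lambda_0$ and $\alpha_*\le\alpha$, the minimax expected regret is

$$\tilde\Theta\big(T^{1/p}+(\alpha T)^{2/3}\big)$$

uniformly in $\alpha\in[0,1]$. Algorithm 2 attains this rate for all $\alpha$ at once. If $p<3/2$, $\nu=1$ and $T$ is large enough, the minimax regret is $(SA)^{1-1/p}T^{1/p}$ for every $\alpha$, up to logarithms and absolute constants.

## VI. CONCLUSION

We determined how much stationarity the rate $T^{1/p}$ requires in aperiodic communicating MDPs. None is needed for $p\le3/2$. For larger $p$, the tolerable oscillation is $T^{3/(2p)-1}$ up to logarithms, and its value need not be known. We do not claim that the dependence on $S$ and $A$ is optimal in the first two terms of (4) and (5). Our benchmark is the steady-state one. Competing with the trajectory of an arbitrary periodic or slowly mixing policy, as [20] does for known transitions and bounded rewards, is not addressed here.

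## APPENDIX A
## PROOF OF THEOREM 1

The proof has three main steps. Lemma 3 shows that $U_k$ is optimistic. Lemma 4 compares $U_k$ with the reward of the iterates $x_k$. Lemma 5 compares that reward with the reward along the trajectory. We treat both versions of Algorithm 1, since Appendix B needs the guarded one.

Let $K=\lfloor T/L\rfloor$, $b=\nu M^{1-p}$ and $b'=b+\chi\nu L^{2-p}/M'$. We assume $b\le1$ and $N(D+1)\le T$, since otherwise (4) and (5) follow from $\mathcal R_T\le T$. Define

$$\mathcal E=DS\sqrt{AT}+DS^2AL+\alpha\sqrt{S^3ALT}+NM+\frac{\alpha^2LT}{M'}+b'T.\tag{6}$$

All statements hold simultaneously for every $n\le K$. Sums over blocks run over $k\le n$, and

$$\Psi=\sum_{k\le n}J_k+\iota^2\mathcal E.$$

The symbol $\mathbb E_k$ denotes the true expectation given the history before block $k$.

### A. GOOD EVENT AND BASIC BOUNDS

Write $Y_t=r_t(i_t)+\beta_t+\zeta_t$, where $\zeta_t=Y_t-\mathbb E[Y_t|\mathcal F_t]$. With $\xi_t=R_t-r_t(i_t)$, we have $|Y_t-R_t|\le|\xi_t|\mathbb 1\{|\xi_t|>M\}$ and $|Y_t-r_t(i_t)|\le\min\{|\xi_t|,M+1\}$. Therefore

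$$|\beta_t|\le b,\quad|\zeta_t|\le3M,\quad\mathbb E[\zeta_t^2|\mathcal F_t]\le2bM,\quad\mathbb E[|\zeta_t|^p|\mathcal F_t]\le4\nu.\tag{7}$$

Lemma 6, applied to $\pm\zeta_t\mathbb 1\{i_t=i\}$ and to $\pm\zeta_t$, gives

$$|m_k(i)-r_t(i)|\le\alpha_*+w_k(i)+2b\quad\text{for all }k,t,i,\tag{8}$$

$$\Big|\sum_{t\le nL}(Y_t-r_t(i_t))\Big|\le2bT+3M\iota.\tag{9}$$

By Chernoff's bound and $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$, the true kernel violates each constraint in Definition 3 with probability at most $2e^{-\iota}$. When it violates none, $\Omega\subseteq\Omega_k$ and

$$\sum_{s'}\Big(\sqrt{\tilde p(s')}-\sqrt{P(s'|i)}\Big)^2\le2z_k(i)\quad\text{for all }\tilde p\in\mathcal P_k(i).\tag{10}$$

Whether $P$ lies in $\mathcal P_k$, and whether (8) holds for $k$, is determined before block $k$. We stop all later martingales at the first block where either fails. The whole proof excludes fewer than $20S^2AT$ events of probability $e^{-\iota}$. We work outside their union, which has probability at most $\delta$.

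Admissibility gives $0\le d_k\le3L$. Suppose a sequence $u_t\in[-1,1]$ has oscillation at most $\bar\alpha$. Splitting it into its first value and the remainder gives

$$\Big|\sum_{t\in I_k}\Big(1-\frac{\tilde q_t(i)}{\mu_k(i)}\Big)u_t\Big|\le d_k(i).\tag{11}$$

The *path* of a block consists of its states, actions and entry decisions. Let $\mathbb P$ and $\tilde{\mathbb P}$ be its true and nominal laws. By (10) and Lemma 7, $\sum(\sqrt{\mathbb P}-\sqrt{\tilde{\mathbb P}})^2\le\kappa_k$. Now write

$$\tilde{\mathbb P}-\mathbb P=2\sqrt{\mathbb P}\big(\sqrt{\tilde{\mathbb P}}-\sqrt{\mathbb P}\big)+\big(\sqrt{\tilde{\mathbb P}}-\sqrt{\mathbb P}\big)^2.$$

For a path function $F$ with $|F|\le R$, the Cauchy–Schwarz inequality then yields

$$|\mathbb E_kF-\tilde{\mathbb E}_kF|\le2\sqrt{\kappa_k\mathbb E_kF^2}+R\kappa_k,\tag{12}$$

$$\tilde{\mathbb E}_kF\le\tfrac32\mathbb E_kF+3R\kappa_k\quad\text{if }F\ge0.\tag{13}$$

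Both inequalities also hold with the two laws exchanged.

*Lemma 1:* The vector $h_k$ exists and has span at most $D$. Moreover, $J_k\le\min\{3\Lambda,2D+2\bar\alpha L\}$ and

$$\sum_k\kappa_k\lesssim S^2A\iota^2,\qquad\sum_k\sum_{t\in I_k}w_k(i_t)\lesssim NM\iota^2,\qquad\sum_kL\langle\mu_k,w_k\rangle\lesssim\Psi.\tag{14}$$

*Proof:* The saddle property gives $\rho_k=\max_{y\in\Omega_k}\langle y,f_k\rangle$. Treat the vertices of $\mathcal P_k(s,a)$ as separate actions. Linear programming duality then supplies $h_k$. Any such vector satisfies $Ph_k(s,a)\le h_k(s)+1$. Optional stopping along a fastest route from $s$ to $s'$ gives $h_k(s')\le h_k(s)+D$.

To bound $J_k$, we exhibit two plans whose first-stage nominal kernel is $P$. History-dependent rules may be used, because their marginals are feasible for the linear program.

The first plan draws a state from $\mu_k$, travels to it and enters. Running $L$ nominal steps after entry would give expected counts $L\mu_k$, and the block contains only an initial part of these steps. So the plan is admissible, with $\langle\mu_k,d_k\rangle\le D+2\bar\alpha L$.

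The second plan enters at a stopping time from Definition 2. Then $\tilde q_t$ equals $\mu_k$ times the probability of having entered by time $t$. This plan is admissible, with $\langle\mu_k,d_k\rangle\le2\mathbb E\tau$. The bound on $J_k$ follows.

Lemma 7 gives $\kappa_k\le256\,\mathbb E_k\min\{1,\sum_{t\in I_k}z_k(i_t)\}$. The first two bounds in (14) now follow from Lemmas 6 and 8. For the third, admissibility and (13) give

$$L\langle\mu_k,w_k\rangle\le J_k+\tilde{\mathbb E}_k\sum_{t\in I_k}w_k(i_t)\le J_k+\tfrac32\mathbb E_k\sum_{t\in I_k}w_k(i_t)+3L\kappa_k.$$

Sum over $k$ and apply Lemma 6. ∎

### B. OPTIMISM OF THE ESTIMATES

Let $G_k(i)=\sum_{t\in I_k}(r_t(i)-m_k(i))$. This is the quantity that $g_k(i)$ estimates.

*Lemma 2:* Fix an active pair $i=(s,a)$ and omit the indices $k$ and $i$. Let $\epsilon=\sqrt{\kappa_k/\mu_k(s)}\le1$. If $\alpha_*\le\alpha$, then

$$|\mathbb EX/\mu-G|\le d+3L(\alpha\epsilon+w)+14bL,\tag{15}$$

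$$\mathbb EW\lesssim L\mu\,(\alpha^2L/M'+w+b').\tag{16}$$

If $\chi=1$, then for any value of $\alpha_*$,

$$G\le\frac{\mathbb EX+\frac12\mathbb EW+5M'\kappa}{\mu}+d+44b'L.\tag{17}$$

*Proof:* Let $q_t$ be the true counterpart of $\tilde q_t$. Applied to an indicator, (12) gives $|q_t(s)-\tilde q_t(s)|\le2\sqrt{\kappa\tilde q_t(s)}+\kappa$. Both laws draw the action from the same policy after entry. Admissibility and Cauchy–Schwarz therefore give

$$\sum_t|q_t(i)-\tilde q_t(i)|\le L\mu(2\epsilon+\epsilon^2)\le3L\mu\epsilon.\tag{18}$$

In particular, the number $v$ of visits to $i$ during $I_k^+$ has $\mathbb Ev\le4L\mu$.

Let $F$, $Z_0$ and $Z$ be the sums over these visits of $r_t(i)-m$, $\beta_t$ and $\zeta_t$, respectively. Then $X$ is the clipped value of $F+Z_0+Z$. By (7),

$$|F|\le L,\qquad|Z_0|\le bv\le L,\qquad\mathbb EZ=0,\qquad\mathbb EZ^2\le8bML\mu.$$

Since $M\ge4L$, clipping changes the sum by at most $(|Z|-M/2)_+\le Z^2/(2M)$. Hence

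$$|\mathbb EX-\mathbb EF|\le8bL\mu.\tag{19}$$

Under either hypothesis of the lemma we have $\alpha_*\le\bar\alpha$, so (11) gives

$$|\tilde{\mathbb E}F/\mu-G|\le d.\tag{20}$$

Next let $V=\min\{X^2,L^2\}$. We have $|\sqrt V-|F||\le\min\{|Z_0+Z|,L\}$. The square of the right side is at most $2bLv+2L^{2-p}|Z|^p$, and $bL\le\nu L^{2-p}$. The von Bahr–Esseen inequality [1] states that martingale differences satisfy $\mathbb E|\sum_j\xi_j|^p\le2\sum_j\mathbb E|\xi_j|^p$. It gives $\mathbb E|Z|^p\le8\nu\mathbb Ev$. Thus $\mathbb E(\sqrt V-|F|)^2\le72\nu L^{3-p}\mu$, and

$$\mathbb EF^2\le2\mathbb EV+144\nu L^{3-p}\mu,\qquad\mathbb EV\le2\mathbb EF^2+144\nu L^{3-p}\mu.\tag{21}$$

Suppose $\alpha_*\le\alpha$. By (8) and (18), $|\mathbb EF-\tilde{\mathbb E}F|\le3L\mu\epsilon(\alpha+w+2b)$. Together with (19) and (20), this proves (15). Also,

$$\mathbb EF^2\le(\alpha+w+2b)^2L\,\mathbb Ev\lesssim L^2\mu(\alpha^2+w+b).$$

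Combining this with $X^2\le3(F^2+Z_0^2+Z^2)$ and (21) proves (16).

Suppose $\chi=1$. Since $F$ is a path function, (12) and (21) give

$$|\mathbb EF-\tilde{\mathbb E}F|\le\frac{\mathbb EF^2}{4M'}+5M'\kappa\le\tfrac12\mathbb EW+36b'L\mu+5M'\kappa.$$

Together with (19) and (20), this proves (17). ∎

*Lemma 3 (Optimism):* If $\alpha_*\le\alpha$ or $\chi=1$, then $U_n(i)\ge\sum_{t\le nL}r_t(i)-44b'T$ for every $i$.

*Proof:* We have $0\le W\le2M$ and $X^2\le MW$. Hence $|X+W|\le3M$ and $(X+W)^2\le6MW$.

Fix $i$ and a level $j$, and consider the blocks in which $i$ is active at level $j$. Apply Lemma 6 with $R=24M2^j$ to the differences $(\mathbb E_k[X+W]-X-W)/\mu_k(i)$. Since $R\mu_k(i)>12M$, each variance term is at most $\mathbb E_kW/(2\mu_k(i))$. Summing over these blocks,

$$\sum\frac{X+W}{\mu}\ge\sum\frac{\mathbb E_kX+\frac12\mathbb E_kW}{\mu}-24M\iota2^j.$$

If level $j$ occurs among the first $n$ blocks, the bonus at its first occurrence covers the last term. Now use (15) or (17) in active blocks. In inactive blocks, $G_k(i)\le e_k(i)+2bL$, by (8) in the plain version and by $G_k(i)\le L$ in the guarded one. This gives $\sum_kg_k(i)\ge\sum_kG_k(i)-44b'T$, which is the claim. ∎

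### C. REGRET OF THE ITERATES

*Lemma 4:* If $\alpha_*\le\alpha$, then

$$\max_{x\in\Omega_n}\langle x,U_n\rangle-\sum_k\sum_{t\in I_k}\langle x_k,r_t\rangle\lesssim\Psi.$$

*Proof:* Since $x_k\le2\mu_k$, Definition 5 shows that $x_k(i)|g_k(i)|$ and $x_k(i)e_k(i)$ are at most $67M\iota\le B/2$. It also gives $|g_k(i)|\le BT$, and so $\|U_n\|_\infty\le2BT^2$.

Let $\Phi_0=0$ and $\Phi_k=\max_{x\in\Omega_k}\{\langle x,U_k\rangle+B\sum_i\log x(i)\}$. For $x\in\Omega_k$, put $\theta_i=x(i)/x_k(i)$ and $\varphi_i=x_k(i)g_k(i)/B$. By the first-order condition in Step 1, the objective defining $\Phi_k$ at $x$ exceeds its value at $x_k$ by at most

$$B\sum_i\big[(\varphi_i-1)(\theta_i-1)+\log\theta_i\big]\le B\sum_i\big[-\varphi_i-\log(1-\varphi_i)\big]\le B\sum_i\varphi_i^2.$$

Moreover, $B\varphi_i^2\le W_k(i)+x_k(i)e_k(i)$. Because the sets $\Omega_k$ decrease,

$$\Phi_k\le\Phi_{k-1}+\sum_{t\in I_k}\langle x_k,r_t\rangle+\langle x_k,g_k-G_k\rangle+\sum_iW_k(i)+\langle x_k,e_k\rangle.$$

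Use (15) for active pairs and (8) for inactive ones. Summing over blocks gives

$$\Phi_n-\sum_k\sum_{t\in I_k}\langle x_k,r_t\rangle\le\sum_{k,i}\frac{x_k(i)}{\mu_k(i)}\big(X_k(i)-\mathbb E_kX_k(i)\big)+3\sum_{k,i}W_k(i)+6\sum_k\langle\mu_k,e_k\rangle+14bT.$$

Apply Lemma 6 separately to each pair. The first two sums on the right are then $\lesssim\sum_{k,i}\mathbb E_kW_k(i)+NM\iota$. This is $\lesssim\Psi$ by (14) and (16).

For the third sum, note that $\sum_s\sqrt{\kappa_k\mu_k(s)}\le\sqrt{S\kappa_k}$. The inactive pairs have total mass at most $\min\{1,S\kappa_k\}+N/T$, and each pair has at most $1+\log_2T$ levels. Using (14) again,

$$\sum_k\langle\mu_k,e_k\rangle\lesssim\sum_k\Big(J_k+L\langle\mu_k,w_k\rangle+\alpha L\sqrt{S\kappa_k}+\chi NM'\kappa_k\Big)+NM\iota^2\lesssim\Psi.$$

It remains to bound $\Phi_n$ from below. The policy that plays $a$ at $s$, and elsewhere heads for $s$, has a stationary distribution with mass at least $1/(D+1)$ at $(s,a)$. Averaging over pairs gives $\mu^\circ\in\Omega$ with all entries at least $1/T$. For any $x\in\Omega_n$, evaluate the objective at $(1-T^{-2})x+T^{-2}\mu^\circ$. This gives $\Phi_n\ge\langle x,U_n\rangle-4B-3BN\log T$, and the lemma follows. ∎

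### D. REWARD ALONG THE TRAJECTORY

*Lemma 5:* If $\alpha_*\le\alpha$, then $\sum_k\sum_{t\in I_k}\big(\langle x_k,r_t\rangle-r_t(i_t)\big)\lesssim\Psi$.

*Proof:* For $t\in I_k$, let $\bar r_t$ be the coordinatewise projection of $r_t$ onto $\mathcal C_k$. By (8), $|r_t-\bar r_t|\le w_k+2b$. By (14), replacing $r_t$ with $\bar r_t$ changes the sum by $O(\Psi)$.

Let $u_t=\bar r_t-f_k$ and $\gamma_k=\langle y_k-x_k,f_k\rangle$. Then $\langle\mu_k,f_k\rangle=\rho_k-\gamma_k/2$. The saddle property gives $\langle y_k-x_k,\bar r_t\rangle\ge\gamma_k$, and so

$$\langle x_k,\bar r_t\rangle\le\langle\mu_k,\bar r_t\rangle-\gamma_k/2=\rho_k-\gamma_k+\langle\mu_k,u_t\rangle.\tag{22}$$

Define

$$\Delta_k(s,a)=\rho_k+h_k(s)-f_k(s,a)-\tilde P_kh_k(s,a)\in[0,D+1].$$

Stationarity of $\mu_k$ for $\tilde P_k$ gives $\langle\mu_k,\Delta_k\rangle=\gamma_k/2$. Put

$$Q_k=L-|I_k^+|+\sum_{t\in I_k^+}\Delta_k(i_t),\qquad H_k=\sum_{t\in I_k^+}\big(\tilde P_kh_k(i_t)-h_k(s_t)\big),\qquad O_k=\sum_{t\in I_k^+}u_t(i_t).$$

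Since $\bar r_t\ge0$ and $\rho_k\le1$, we have $\sum_{t\in I_k}\bar r_t(i_t)\ge L\rho_k-Q_k-H_k+O_k$. With (22), this gives

$$\sum_{t\in I_k}\big(\langle x_k,\bar r_t\rangle-\bar r_t(i_t)\big)\le(Q_k-L\gamma_k)+H_k+\Big(\sum_{t\in I_k}\langle\mu_k,u_t\rangle-O_k\Big).\tag{23}$$

We bound the three terms in turn.

*First term.* We have $0\le Q_k\le2DL$, and admissibility gives $\tilde{\mathbb E}_kQ_k\le J_k+L\gamma_k/2$. By Lemma 6 and (13),

$$\sum_kQ_k\le\tfrac43\sum_k\mathbb E_kQ_k+6DL\iota\le\sum_k(2J_k+L\gamma_k+8DL\kappa_k)+6DL\iota.$$

The terms $L\gamma_k$ cancel against those in (23). The remainder is $\lesssim\Psi$ by (14).

*Second term.* As in [5], split each summand of $H_k$ into

$$(\tilde P_k-P)h_k(i_t)+\big(Ph_k(i_t)-h_k(s_{t+1})\big)+\big(h_k(s_{t+1})-h_k(s_t)\big).$$

The first part is at most $D\sqrt{2z_k(i_t)}$ by (10). By Lemma 8, its total is $\lesssim DNL+DS\sqrt{AT\iota}$. The second part is a martingale difference bounded by $D$. Lemma 6 with $R=D\sqrt T$ bounds its total by $2\iota D\sqrt T$. The third part telescopes to at most $J_k$ in each block.

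*Third term.* Each coordinate of $u_t$ has absolute value at most $\min\{1,2\alpha\}$, and oscillation at most $\alpha$ within the block. By (11) and (12),

$$\sum_{t\in I_k}\langle\mu_k,u_t\rangle-\mathbb E_kO_k\le J_k+4\alpha L\sqrt{\kappa_k}+L\kappa_k.$$

Lemma 6 with $R=4\alpha L\sqrt K$ gives $\sum_k(\mathbb E_kO_k-O_k)\lesssim\iota\alpha\sqrt{LT}$. The total is $\lesssim\Psi$ by (14). ∎

### E. COMPLETING THE PROOF

Apply Lemmas 3–5 with $n=K$. Since $\Omega\subseteq\Omega_K$ and the incomplete last block costs at most $L$,

$$\mathcal R_T\lesssim\min\{\Lambda T/L,\ DT/L+\alpha T\}+\iota^2\mathcal E.$$

Here $M'=M$ and $b'=b$. The choice of $M$ gives

$$NM+\alpha^2LT/M+bT\lesssim(c+\nu c^{1-p})N^{1-1/p}T^{1/p}+NL+\alpha\sqrt{NLT}.$$

If the minimum defining $L$ is below one, the right side of (4) exceeds $T$ and there is nothing to prove. Otherwise $L$ is at most twice that minimum, so

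$$DS^2AL\lesssim DS\sqrt{AT},\qquad\alpha\sqrt{S^3ALT}\lesssim(\lambda S^3A)^{1/3}(\alpha T)^{2/3},$$

$$T/L\le S\sqrt{AT}+\lambda^{-1}(\lambda S^3A)^{1/3}(\alpha T)^{2/3}.$$

Substituting these bounds proves both claims. ∎

## APPENDIX B
## PROOF OF THEOREM 2

*Proof:* Let $\mathcal B$ be the bracket in (5). We may assume $\mathcal B\le T$. This implies $\Lambda\le T$, as well as the two standing assumptions of Appendix A in every phase.

Condition on the history at the start of a phase, and extend the reward sequence beyond $T$ by repeating $r_T$. Appendix A then applies to that phase, with $\iota$ changed by a constant factor. With probability at least $1-\delta$, its conclusions hold in each of the first $12T$ phases.

*Size of the parameters.* Lemma 1 gives $J_k\le3\Lambda$, so $\lambda\le6\Lambda$ throughout. Put $M_0=(T/N)^{1/p}$. Every phase has $M\ge M_0$ and $L\le7\Lambda(T/N)^{1-1/p}$. Therefore

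$$b'T\le\nu TM_0^{1-p}\big(1+S^2A(L/M_0)^{2-p}\big)\le\nu(1+7\eta_T)N^{1-1/p}T^{1/p}\le7\mathcal B.\tag{24}$$

We claim that $M$ is never doubled once $NM\ge28\mathcal B$. In that case $L\le7\Lambda T/\mathcal B$, and the first two terms of $\mathcal B$ give

$$(D+N)S^2AL\le7\mathcal B,\qquad\alpha_*^2SLT\le7\mathcal B^2/N^2\le M^2.$$

The first inequality shows that Step 1 does not double $M$. The second shows that $\alpha\ge\alpha_*$, so Lemmas 4 and 5 apply.

By these inequalities, (24), $D\le\Lambda$ and the choice of $\alpha$, every term of (6) is at most $NM$. The executed blocks satisfy $\sum_kJ_k\le\lambda T/L\le NM$. Lemmas 4 and 5, together with (9), bound the statistic in Step 4 by an absolute constant times $\iota^2NM$. Taking $C_0$ to be this constant proves the claim.

Hence $NM\le56\mathcal B$ throughout, and there are at most $2\log_2T+10\le12T$ phases.

*Regret of a phase.* The last block played in a phase, whether complete or not, costs at most $L\le M$. The blocks before it passed the test in Step 4. Lemma 3 holds in the guarded version for any value of $\alpha_*$. With (9) and $\Omega\subseteq\Omega_k$, it bounds the regret of those blocks by

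$$C_0\iota^2NM+O(b'T+M\iota)\lesssim\iota^2\mathcal B.$$

The regret (3) is subadditive over time intervals. Summing over the phases proves (5). ∎

## APPENDIX C
## PROOF OF THEOREM 3

*Proof:* The states are the residues modulo $S$. Two *move* actions attempt the transitions $s\to2s$ and $s\to2s+1$. Each succeeds with probability $1/\lambda$, and otherwise leaves the state unchanged. Moves pay zero. The other $A-2$ actions *stay* in the current state.

Any state can be reached by at most $m=\lceil\log_2S\rceil$ successful moves. By Markov's inequality and waiting, it can be occupied at time exactly $2m\lambda$ with probability at least $1/2$. Thus $\Lambda\le4m\lambda$.

*Part 1.* There are $n=S(A-2)\ge\max\{2,SA/3\}$ staying pairs. Set $u=n/(4T)$ and $\varepsilon=\min\{1,\nu^{1/p}u^{1-1/p}/2\}$. When all rewards are zero, some staying pair $j$ has at most $T/n$ expected visits.

Now let $j$ pay $\varepsilon/u$ with probability $u$, and zero otherwise. Its mean is $\varepsilon$, and its central $p$-th moment is at most $2^p\varepsilon^pu^{1-p}\le\nu$. Couple the two runs until the first nonzero reward, which occurs with probability at most $uT/n=1/4$. The expected number of visits to $j$ is then at most $T/n+T/4\le3T/4$. Hence $\mathbb E\mathcal R_T\ge\varepsilon T/4$.

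*Part 2.* We use the multiscale random walk of [9]. Let $\ell=\lfloor\log_2T\rfloor+1$, and set

$$\varsigma^2=\frac{\alpha^2}{512\ell^2},\qquad\varepsilon=\frac{\min\{\alpha,(\lambda S\alpha^2/T)^{1/3}\}}{100\,\ell^{3/2}}.$$

Let $t^-$ be $t$ minus the largest power of two dividing $t$. Put $\Theta_0=0$ and $\Theta_t=\Theta_{t^-}+\xi_t$, with independent $\xi_t\sim\mathcal N(0,\varsigma^2)$. Each $\Theta_t$ has variance at most $\ell\varsigma^2$. So the event $E=\{\max_t|\Theta_t|\le\alpha/8\}$ fails with probability at most $2Te^{-4\ell}\le1/8$.

In environment $j$, staying in state $s$ at time $t$ pays

$$\tfrac12+\operatorname{clip}_{[-\alpha/4,\alpha/4]}\big(\Theta_t+\varepsilon\mathbb 1\{s=j\}\big).$$

Compare with staying at $j$. Every step has nonnegative regret, and every move costs at least $1/4$. On $E$, every step outside $j$ costs at least $\varepsilon$.

Reveal $\Theta_t+\varepsilon I_t^j$ to the learner, where $I_t^j=\mathbb 1\{s_t=j\}$ and $I_0^j=0$. This determines its reward. Modify the learner so that it stays whenever a move would bring its number of moves above $\varepsilon T$. Let $\mathbb P_j$ be the law of the modified learner's history, and let $\mathbb P_0$ be the law when it observes $\Theta_t$ alone. The chain rule gives

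$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=\frac{\varepsilon^2}{2\varsigma^2}\,\mathbb E_0\#\{t:I_t^j\ne I_{t^-}^j\}.$$

Each time index lies in at most $\ell$ of the intervals $(t^-,t]$. The expected number of state changes is at most $\varepsilon T/\lambda$, and each changes two indicators. Therefore

$$\frac1S\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{\varepsilon^2\ell}{2\varsigma^2S}\Big(1+\frac{2\varepsilon T}\lambda\Big)\le\frac1{32}.$$

The events $\{\sum_tI_t^j>T/2\}$ are disjoint. By Pinsker's and Jensen's inequalities, for some $j$ this event has $\mathbb P_j$-probability at most $1/S+1/8\le5/8$.

In that environment, with probability at least $1/4$, the event $E$ holds and the original learner either moves more than $\varepsilon T$ times or spends at least $T/2$ steps outside $j$. Its expected regret is thus at least $\varepsilon T/16$. Some fixed realization of $\Theta$ attains at least this average, and its oscillation is at most $\alpha$. ∎

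## APPENDIX D
## TECHNICAL LEMMAS

*Lemma 6 (A Form of Freedman's Inequality [2]):* Let $\xi_j\le R$ be martingale differences, and let $\mathbb E_j$ condition on the past. With probability at least $1-e^{-\iota}$, for all $n$,

$$\sum_{j\le n}\xi_j\le\frac1R\sum_{j\le n}\mathbb E_j\xi_j^2+R\iota.$$

If $V_j\in[0,R]$ is adapted, each of the following also holds for all partial sums with that probability:

$$\sum V_j\le\tfrac43\sum\mathbb E_jV_j+3R\iota,\qquad\sum\mathbb E_jV_j\le2\sum V_j+4R\iota.$$

*Proof:* Since $e^x\le1+x+x^2$ for $x\le1$, the process $\exp\sum_j(\xi_j/R-\mathbb E_j\xi_j^2/R^2)$ is a supermartingale. Ville's inequality gives the first claim. For the others, apply it to $\pm(V_j-\mathbb E_jV_j)$ with $3R$ and $2R$ in place of $R$, and use $V_j^2\le RV_j$. ∎

The next lemma is a version of the subadditivity of Hellinger distance (see [18]). It also compares the two truncated expectations.

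*Lemma 7:* Let $\mathbb P,\tilde{\mathbb P}$ be laws of $L$-step paths with the same starting state and decision rules. Suppose their transition laws $p_t,\tilde p_t$ at step $t$ satisfy $\sum_{s'}\sqrt{p_t(s')\tilde p_t(s')}\ge1-z_t$, where $z_t\in[0,1]$ is determined before the transition. Let $\Pi_t=\prod_{j\le t}(1-z_j)$, $u=\mathbb E[1-\Pi_L]$ and $\tilde u=\tilde{\mathbb E}[1-\Pi_L]$. Then

$$\tilde u\le16u,\qquad\sum\big(\sqrt{\mathbb P}-\sqrt{\tilde{\mathbb P}}\big)^2\le16\tilde u.$$

*Proof:* Let $\phi_t=\sum\sqrt{\mathbb P\tilde{\mathbb P}}\,\Pi_t$, summed over prefixes ending with transition $t$, so that $\phi_0=1$. Summing instead over prefixes ending just before that transition, we have

$$\phi_{t-1}-\phi_t\le\sum\sqrt{\mathbb P\tilde{\mathbb P}}\,\Pi_{t-1}\big(1-(1-z_t)^2\big)\le2\sum\sqrt{\mathbb P\tilde{\mathbb P}}\,\Pi_{t-1}z_t.$$

Since $\sum_t\Pi_{t-1}z_t=1-\Pi_L$, Cauchy–Schwarz gives $1-\phi_L\le2\sqrt{u\tilde u}$. The arithmetic-geometric mean inequality gives $\phi_L\le1-(u+\tilde u)/2$. Thus $u+\tilde u\le4\sqrt{u\tilde u}$, so each of $u,\tilde u$ is at most $16$ times the other. Finally,

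$$\sum\big(\sqrt{\mathbb P}-\sqrt{\tilde{\mathbb P}}\big)^2\le2(1-\phi_L)\le4\sqrt{u\tilde u}\le16\tilde u.\qquad∎$$

*Lemma 8:* Let $u\ge1$ and $\psi_t=\min\{1,u/n_k(i_t)\}$ for $t\in I_k$. Then

$$\sum_t\psi_t\lesssim NL+Nu\iota,\qquad\sum_t\sqrt{\psi_t}\lesssim NL+\sqrt{uNT},\qquad\sum_k\min\Big\{1,\sum_{t\in I_k}\psi_t\Big\}\lesssim Nu\iota.$$

*Proof:* A pair is visited fewer than $2L$ times in blocks with $n_k(i)<L$. In any other block, its $j$-th visit overall has $j\le2n_k(i)$. Summing $2u/j$ and $\sqrt{2u/j}$ gives the first two bounds.

For the third, split the minimum by pair. The first block visiting $i$ contributes at most one. A later block with $v$ visits contributes at most $u\min\{1,v/n_k(i)\}\le2u\log(1+v/n_k(i))$, and these logarithms telescope. ∎
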